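# The Value of Randomization in Cardinality-constrained Distributionally Robust Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cardinality constraint makes the set of portfolios nonconvex, so an investor facing moment-based ambiguity may gain by drawing the portfolio at random. We determine how large this gain can be and how much of it can be obtained efficiently. At best, randomization replaces the worst-case distribution of returns with a variance mixture of normal distributions. For law-invariant coherent risk measures and known means, this is worth at most a sharp factor $K^\star\approx2.47$ in the covariance bound. Our main theorem holds for every nonaffine concave piecewise-linear utility function and every cardinality. It is NP-hard to distinguish markets that nearly reach the normal-mixture limit from markets in which randomization hedges only the ambiguity in the means. Unless P = NP, no polynomial-time algorithm secures any fixed fraction of the remaining gain. We also prove that deciding whether a correlation matrix is compatible with a fixed marginal distribution is trivial for normal variance mixtures and NP-hard for every other distribution.

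**Keywords:** Portfolio optimization; Distributionally robust optimization; Randomized decision; Correlation matrix; Hardness of approximation

## 1. Introduction

Since Markowitz (1952), portfolios have been selected from estimated means and covariances, which leave the distribution of returns largely undetermined. Distributionally robust optimization, begun by Scarf (1958), evaluates a decision under the least favorable distribution consistent with such estimates (see Kuhn et al. (2024) for a survey). Popescu (2007) reduced this evaluation to a univariate problem when the moments are known. Delage and Ye (2010) allowed for errors in the moments. Kobayashi et al. (2023) added a cardinality constraint and solved the resulting model with cutting planes and matrix completion.

In these models, the distribution is chosen after the portfolio is known. On a convex feasible set, hiding the portfolio behind a lottery is useless because the average portfolio does at least as well. Under a cardinality constraint, that average is infeasible. For example, take three assets with zero means, unit variances, and correlations $-1/2$. Each has worst-case expected shortfall $1/2$ below zero, whereas an asset drawn uniformly has worst case $\sqrt2/3$.

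Delage et al. (2019) established conditions under which ambiguity-averse decision makers benefit from randomization. Delage and Saif (2022) bounded this benefit in mixed-integer problems by the gap of the convex relaxation and developed a column generation method. Sadana and Delage (2020) studied an application to network interdiction. For sparse portfolios, however, the relaxation can diversify nearly all risk away, and its bound then says little.

A second line of research concerns the little Grothendieck inequality, which compares random signs with normal variables and underlies the $\pi/2$ theorem of Nesterov (1998). Briët et al. (2017), building on Guruswami et al. (2016), proved that improving this factor is NP-hard. Their reduction is the closest precedent for ours, and we adopt its idea of a subspace whose vectors look normal unless a formula is satisfiable. Their problem asks for one good vector. Ours asks for a distribution whose entire covariance matrix must be written into the input, without knowledge of a satisfying assignment.

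A third line concerns which correlation matrices are compatible with given marginals. Pitowsky (1991) proved NP-completeness for Bernoulli variables. Devroye and Letac (2015) and Wang et al. (2019) studied uniform marginals, that is, Spearman's rank correlation matrices. Hanasusanto et al. (2015) proved that a related multi-item newsvendor problem is NP-hard.

We connect these three lines to determine the value of randomization. Our contributions are as follows:

- We place the randomized optimal value between a normal-mixture bound and a bound that hedges only the ambiguity in the means. The first is attained asymptotically in random factor models.
- We quantify the distance between the bounds as a multiple of the covariance bound. The sharp multiple is $K^\star\approx2.47$ for coherent risk measures and $\ln S+O(1)$ for expected utility, where $S$ bounds a Sharpe-type ratio.
- We prove that distinguishing the two ends of this interval is NP-hard, as is securing any fixed fraction of the gain within it. This holds even for $k=1$, where the deterministic problem is solved by enumeration.
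- We classify the complexity of the compatibility problem for every marginal distribution with finite variance.

Section 2 formulates the model, Section 3 gives the bounds, and Section 4 proves that they cannot be improved. Section 5 concludes. Longer proofs are in the appendices.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $y_+=\max\{0,y\}$. The symbols $Z$ and $\boldsymbol Z$ denote a standard normal variable and vector, independent of all other variables. The set of random variables $V\ge0$ with $\mathbb EV\le\kappa$ is $\mathcal V(\kappa)$, and $\sqrt V\boldsymbol Z$ is a *normal variance mixture*. The 1-Wasserstein distance between distributions is $W_1$.

## 2. Problem formulation

### 2.1. Cardinality constraint and loss function

The feasible portfolios form the set
$$\mathcal X_k=\{\boldsymbol x\in\mathbb R^N\mid \boldsymbol 1^\top\boldsymbol x=1,\ \boldsymbol x\ge\boldsymbol 0,\ \|\boldsymbol x\|_0\le k\}.$$
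The loss is the negative of a concave piecewise-linear utility function:
$$\ell(y)=w_0+w_1y+\sum_{l=2}^Lw_l(y-y_l)_+,\qquad w_2,\dots,w_L>0.\tag{1}$$
Its Lipschitz constant is $\Lambda$. The regularization term is $\omega(\boldsymbol x)=\boldsymbol x^\top\boldsymbol x/(2\gamma)$, where $\gamma>0$.

### 2.2. Moment-based ambiguity set

A *market* is a pair $(\hat{\boldsymbol\mu},\hat{\boldsymbol\Sigma})$. We put $m(\boldsymbol x)=\hat{\boldsymbol\mu}^\top\boldsymbol x$, $\sigma(\boldsymbol x)^2=\boldsymbol x^\top\hat{\boldsymbol\Sigma}\boldsymbol x$, and $\mathcal E=\{\boldsymbol b\mid\boldsymbol b^\top\hat{\boldsymbol\Sigma}^{-1}\boldsymbol b\le\kappa_1\}$. The ambiguity set of Delage and Ye (2010) for the return vector $\boldsymbol\xi$ is
$$\mathcal D=\{F\mid \mathbb E_F\boldsymbol\xi-\hat{\boldsymbol\mu}\in\mathcal E,\ \ \mathbb E_F(\boldsymbol\xi-\hat{\boldsymbol\mu})(\boldsymbol\xi-\hat{\boldsymbol\mu})^\top\preceq\kappa_2\hat{\boldsymbol\Sigma}\}.$$

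**Assumption 1.** $0\le\kappa_1<\kappa_2$, $\hat{\boldsymbol\Sigma}\succ\boldsymbol O$, and $L\ge2$. In statements about algorithms, all data are rational.

### 2.3. Randomized portfolio optimization model

A *lottery* $\pi$ is a finitely supported distribution on $\mathcal X_k$. The distribution of returns may depend on the lottery but not on its outcome. The worst-case cost is thus
$$h(\pi)=\sup_{F\in\mathcal D}\int\{\omega(\boldsymbol x)+\mathbb E_F\,\ell(\boldsymbol\xi^\top\boldsymbol x)\}\,d\pi(\boldsymbol x).\tag{2}$$
We define
$$v_{\rm det}=\min_{\boldsymbol x\in\mathcal X_k}h(\delta_{\boldsymbol x}),\qquad v_{\rm ran}=\inf_\pi h(\pi),$$
where $\delta_{\boldsymbol x}$ is the point mass at $\boldsymbol x$. The first problem is that of Kobayashi et al. (2023), and $v_{\rm det}-v_{\rm ran}$ is the *value of randomization*. An argument $K\ge1$, as in $v_{\rm ran}(K)$, means that $\kappa_2$ is replaced with $K\kappa_2$.

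## 3. Bounds on the value of randomization

### 3.1. Lower and upper bounds

Restricting the returns to normal variance mixtures gives
$$v_{\rm nor}=\inf_\pi\sup_{V\in\mathcal V(\kappa_2)}\int\{\omega(\boldsymbol x)+\mathbb E\,\ell(m(\boldsymbol x)+\sigma(\boldsymbol x)\sqrt VZ)\}\,d\pi(\boldsymbol x).$$
In the other direction, suppose that only the mean must be fixed before the portfolio is drawn. This gives
$$v_{\rm mean}=\max_{\boldsymbol b\in\mathcal E}\min_{\boldsymbol x\in\mathcal X_k}g(\boldsymbol x,\boldsymbol b),$$
$$g(\boldsymbol x,\boldsymbol b)=\omega(\boldsymbol x)+\sup\{\mathbb E\,\ell(m(\boldsymbol x)+Y)\mid\mathbb EY=\boldsymbol b^\top\boldsymbol x,\ \mathbb EY^2\le\kappa_2\sigma(\boldsymbol x)^2\}.$$

We repeatedly use the following facts about $\mathbb E\,\ell(m+\sigma Y)$ for centered $Y$ of bounded variance. It is nondecreasing in $\sigma\ge0$, and it is Lipschitz in $(m,\sigma)$ uniformly in $Y$. For $Y=Z$, it tends to infinity with $\sigma$, uniformly for bounded $m$.

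**Theorem 2.** *We have $v_{\rm nor}\le v_{\rm ran}\le v_{\rm mean}\le v_{\rm det}$. Some lottery on at most $N+1$ portfolios satisfies $h(\pi)\le v_{\rm mean}$. If $\kappa_1=0$, then $v_{\rm mean}=v_{\rm det}$.*

*Proof.* The first inequality holds because the distribution of $\hat{\boldsymbol\mu}+\sqrt V\hat{\boldsymbol\Sigma}^{1/2}\boldsymbol Z$ belongs to $\mathcal D$.

The function $g$ is continuous by the facts above, and it is concave in $\boldsymbol b$ because distributions can be mixed. For $\varepsilon>0$, the compact convex sets $\{\boldsymbol b\in\mathcal E\mid g(\boldsymbol x,\boldsymbol b)\ge v_{\rm mean}+\varepsilon\}$ have no common point. By Helly's theorem, some $N+1$ of them have none. The minimax theorem gives a lottery on the corresponding portfolios with $\max_{\boldsymbol b}\int g\,d\pi\le v_{\rm mean}+\varepsilon$. Compactness allows $\varepsilon=0$, and $h(\pi)\le\max_{\boldsymbol b}\int g\,d\pi$.

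Finally, if $Y$ is feasible in $g(\boldsymbol x,\boldsymbol b)$, then $\boldsymbol\xi=\hat{\boldsymbol\mu}+Y\hat{\boldsymbol\Sigma}\boldsymbol x/\sigma(\boldsymbol x)^2$ has its distribution in $\mathcal D$ (cf. Popescu, 2007). Hence $h(\delta_{\boldsymbol x})=\max_{\boldsymbol b}g(\boldsymbol x,\boldsymbol b)$, which gives the remaining claims. ∎

**Remark 1.** Computing $v_{\rm mean}$ is a concave maximization over an ellipsoid. Each function evaluation is a deterministic problem with known mean $\hat{\boldsymbol\mu}+\boldsymbol b$ and covariance bound $\kappa_2\hat{\boldsymbol\Sigma}-\boldsymbol b\boldsymbol b^\top$, to which the algorithm of Kobayashi et al. (2023) applies.

### 3.2. Equivalent enlargement of the ambiguity set

We measure the remaining gain by the enlargement of $\kappa_2$ that cancels it.

**Theorem 3.** *Let $S\ge1$ satisfy*
$$|y_l-m(\boldsymbol x)|+\sqrt{\kappa_1}\,\sigma(\boldsymbol x)\le S\sqrt{\kappa_2-\kappa_1}\,\sigma(\boldsymbol x)\qquad(\forall\boldsymbol x\in\mathcal X_k,\ l=2,\dots,L).$$
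*Then $v_{\rm mean}\le v_{\rm ran}(\ln S+7)$.*

*Proof.* See Appendix A. ∎

For coherent risk measures, the dependence on $S$ disappears. Let $\mathcal I(p)$ be the standard normal density at its $p$-quantile, and define
$$K^\star=\min_{0<p<1}\frac{p}{\mathcal I(p)^2}\approx2.47.$$
The minimizer $p^\star\approx0.2703$ is the constant in the 27% rule of Kelley (1939).

**Theorem 4.** *Let $\kappa_1=0$, and let $\rho$ be a finite law-invariant coherent risk measure on square-integrable losses over an atomless space. Replace Eq. (2) with $\int\omega\,d\pi+\sup_{F\in\mathcal D}\rho(-\boldsymbol\xi^\top\boldsymbol X)$, where $\boldsymbol X\sim\pi$ is independent of $\boldsymbol\xi$. Then $v_{\rm det}\le v_{\rm ran}(K^\star)$.*

*Proof.* See Appendix B. ∎

### 3.3. Attainment in random factor models

A *profile* is a finite set $\mathcal P=\{(m_j,\sigma_j)\mid j\in[J]\}$ with $\sigma_j>0$. It describes the means and standard deviations of the portfolios worth holding. The two bounds associated with it are
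$$\overline v=\frac1{2\gamma k}+\min_{j\in[J]}\sup\{\mathbb E\,\ell(m_j+\sigma_jY)\mid\mathbb EY=0,\ \mathbb EY^2\le\kappa_2\},\tag{3}$$
$$\underline v(K)=\frac1{2\gamma k}+\min_{\boldsymbol p}\sup_{V\in\mathcal V(K\kappa_2)}\sum_{j\in[J]}p_j\,\mathbb E\,\ell(m_j+\sigma_j\sqrt VZ),\tag{4}$$
where $\boldsymbol p$ ranges over probability vectors.

**Theorem 5.** *(i) In every market and for every $n$, some lottery on at most $n$ portfolios satisfies*
$$h(\pi)\le v_{\rm ran}+2\Lambda\max_{\boldsymbol x\in\mathcal X_k}\sigma(\boldsymbol x)\sqrt{\kappa_2N/n}.$$

*(ii) Let $\hat{\boldsymbol\mu}=m\boldsymbol 1$ and $\hat{\boldsymbol\Sigma}=\boldsymbol G\boldsymbol G^\top+\boldsymbol I/d$, where $\boldsymbol G\in\mathbb R^{N\times d}$ has independent $\mathcal N(0,1/d)$ entries. Let $\pi$ be uniform on $\lfloor N/k\rfloor$ fixed, disjoint, equally weighted portfolios of $k$ assets. Suppose that $N/d\to\infty$ and $(\ln N)/d\to0$ with $k$ fixed. For the profile $\{(m,1/\sqrt k)\}$, the values $v_{\rm nor}$, $v_{\rm ran}$, and $h(\pi)$ converge in probability to $\underline v(1)$, whereas $v_{\rm det}\ge\overline v-o_P(1)$.*

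*Proof.* See Appendix C. ∎

Part (ii) reflects the near-normality of typical projections (Diaconis and Freedman, 1984). When portfolios far outnumber risk factors, no distribution can be tailored to most of them.

## 4. Complexity of the randomized problem

We now show that an efficient algorithm cannot recognize when this happens.

### 4.1. Compatibility of marginal distributions and covariances

The following theorem is the key step. Vectors in $\mathbb R^{nJ}$ are written as $\boldsymbol\zeta=(\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n)$, and matrices are divided into $J\times J$ blocks.

**Theorem 6.** *Fix $\varepsilon>0$ and a distribution $\nu$ on $\mathbb R^J$ with mean $\boldsymbol 0$ and covariance $\boldsymbol I$. From a CNF formula, one can compute in polynomial time an integer $n$ and a rational matrix $\boldsymbol\Gamma\succ\boldsymbol O$ of order $nJ$ with the following properties.*

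*(a) If the formula is satisfiable, some random vector has $\mathbb E\boldsymbol\zeta\boldsymbol\zeta^\top=\boldsymbol\Gamma$ and $\boldsymbol\zeta_i\sim\nu$ for every $i$.*

*(b) If it is unsatisfiable, then for every random vector with $\mathbb E\boldsymbol\zeta\boldsymbol\zeta^\top\preceq\boldsymbol\Gamma$ there is $V\in\mathcal V(1)$ such that*
$$W_1\Bigl(\frac1n\sum_{i\in[n]}\mathrm{Law}(\boldsymbol\zeta_i),\ \mathrm{Law}(\sqrt V\boldsymbol Z)\Bigr)\le\varepsilon.$$

*(c) In both cases, $\boldsymbol\Gamma_{ii}=\boldsymbol I$ for every $i$, and $n^{-2}\sum_{i,i'}\boldsymbol\Gamma_{ii'}\preceq\varepsilon^2\boldsymbol I$.*

*Proof.* See Appendix D. ∎

The proof has two new components. First, we encode a satisfying assignment at random so that all second moments of the encoding are known in advance. This uses secret sharing as in zero-knowledge proofs and private circuits (Dwork et al., 1992; Ishai et al., 2003). Broadbent and Grilo (2022) used such local simulation for a quantum consistency problem. Second, we show by a counting argument that a plain tensor power makes all admissible vectors flat. This replaces the smooth label cover problem used by Briët et al. (2017), so only the basic PCP theorem is needed.

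**Corollary 7.** *Let $\nu$ be a distribution on $\mathbb R$ with mean zero and variance one. If $\nu$ is a normal variance mixture, then every correlation matrix is attained by a random vector with all marginals $\nu$. Otherwise, deciding whether a given correlation matrix is attained is NP-hard. In particular, recognizing Spearman's rank correlation matrices is NP-hard.*

*Proof.* In the first case, use $\sqrt V\boldsymbol\Gamma^{1/2}\boldsymbol Z$. For the second, the distributions of $\sqrt VZ$ with $V\in\mathcal V(1)$ form a weakly closed set, by tightness of $\mathcal V(1)$ and Fatou's lemma. Apply Theorem 6 with $\varepsilon$ less than the distance from $\nu$ to this set. Rank correlations correspond to uniform $\nu$. ∎

### 4.2. Optimality of the bounds

Fix $K\ge1$. We call a market an *$\varepsilon$-realization* of a profile if
$$|v_{\rm mean}-\overline v|\le\varepsilon,\qquad|v_{\rm nor}(K)-\underline v(K)|\le\varepsilon.$$
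We can now state the main theorem.

**Theorem 8.** *Fix $\ell$, $k$, $\gamma$, $\kappa_1$, $\kappa_2$, a rational profile $\mathcal P$, $K\ge1$, and $\varepsilon>0$.*

*(i) There is a polynomial-time map from CNF formulas to $\varepsilon$-realizations of $\mathcal P$ such that*
$$v_{\rm ran}\ge\overline v-\varepsilon\ \text{ if the formula is satisfiable},\qquad v_{\rm ran}(K)\le\underline v(K)+\varepsilon\ \text{ otherwise}.$$

*(ii) Unless P = NP, no polynomial-time algorithm finds a lottery with $h(\pi)\le\overline v-\varepsilon$ in every $\varepsilon$-realization with $v_{\rm ran}(K)\le\underline v(K)+\varepsilon$.*

*For $k=1$, both statements hold for markets in which the mean and standard deviation of every asset form a pair in $\mathcal P$.*

*Proof.* See Appendix E. ∎

With $K=1$, both ends of $[v_{\rm nor},v_{\rm mean}]$ are approached for every profile. Whenever the ends differ, they cannot be told apart efficiently unless P = NP.

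**Corollary 9.** *(i) Fix $\ell,k,\gamma,\kappa_1,\kappa_2$, and $\beta\in(0,1]$. Unless P = NP, no polynomial-time algorithm guarantees $h(\pi)\le v_{\rm mean}-\beta(v_{\rm mean}-v_{\rm ran})$. For $\kappa_1=0$, no fixed fraction of the value of randomization can therefore be secured.*

*(ii) The factor in Theorem 3 cannot be replaced with any $K\in[1,\ln(2S))$. Unless P = NP, no polynomial-time algorithm guarantees $h(\pi)\le v_{\rm ran}(K)$ for such $K$ under the hypothesis of that theorem.*

*(iii) Let $\rho$ be the conditional value-at-risk (CVaR) with tail probability $\alpha$, and let $k=1$ and $(\kappa_1,\kappa_2)=(0,1)$. Consider assets with zero means and unit variances, and omit the constant term $\omega$. For $\alpha\le p^\star$ and small $\varepsilon>0$, it is NP-hard to distinguish*
$$v_{\rm ran}=v_{\rm det}=\sqrt{(1-\alpha)/\alpha}\qquad\text{from}\qquad v_{\rm ran}\le1/\sqrt{K^\star\alpha}+\varepsilon,$$
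*and $v_{\rm ran}\ge1/\sqrt{K^\star\alpha}$ always holds. The constant in Theorem 4 is the smallest possible.*

*Proof.* See Appendix F. ∎

Table 1 evaluates the formulas in part (iii).

**Table 1.** Worst-case CVaR per unit of standard deviation

| Confidence level | Deterministic | Limit of randomization | Reduction |
|---|---|---|---|
| 75% | 1.732 | 1.273 | 27% |
| 90% | 3.000 | 2.012 | 33% |
| 95% | 4.359 | 2.846 | 35% |
| 99% | 9.950 | 6.363 | 36% |

**Remark 2.** The conclusion extends beyond portfolios. Suppose that one of $n$ actions is chosen and that action $i$ costs $f(\boldsymbol\zeta_i)$. Here $f$ is any convex Lipschitz function on $\mathbb R^J$, such as a linear recourse cost. By Theorem 6, the randomized value under mean-covariance ambiguity can approach either the deterministic value or $\sup_{V\in\mathcal V(1)}\mathbb Ef(\sqrt V\boldsymbol Z)$. If these differ, deciding which case occurs is NP-hard.

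## 5. Conclusion

We determined the value of randomization in cardinality-constrained portfolio optimization with moment-based ambiguity. One part of the gain comes from hedging the unknown means and is obtained by concave maximization over deterministic problems. The other part comes from preventing the distribution from being tailored to the portfolio. Normal variance mixtures give its exact limit, and no fixed fraction of it can be secured efficiently in all markets unless P = NP.

The hardness results concern worst-case instances, and the reductions have very large constants. They do not exclude effective methods for structured markets. Open questions include the exact gain when idiosyncratic risk dominates, the additive constant in Theorem 3, and the out-of-sample performance of lotteries.

## Appendix A. Proof of Theorem 3

Scarf's bound states that
$$\sup\{\mathbb E(Y-t)_+\mid\mathbb EY=0,\ \mathbb EY^2\le1\}=\psi(t):=\tfrac12\bigl(\sqrt{1+t^2}-t\bigr).\tag{A.1}$$
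Let $E$ be exponential with mean one, and put $V_0=1/(2E)$. The density of $\sqrt{V_0}Z$ is
$$\int_0^\infty\sqrt{x/\pi}\,e^{-x(1+y^2)}dx=\tfrac12(1+y^2)^{-3/2}=\psi''(y).$$
Hence $\mathbb E(\sqrt{V_0}Z-t)_+=\psi(t)$ for all $t$. This link between Scarf's bound and Student's distribution is known (Das et al., 2021). Since $\mathbb EV_0=\infty$, we truncate $V_0$.

Let $e_0=1/(2S^2)\le1/2$ and $p=\Pr(E<e_0)$, so that $3/8\le S^2p\le1/2$. Put $r_0=\mathbb E[\sqrt{V_0}\mid E<e_0]$. Then $r_0\le\sqrt{2e_0}/p=1/(Sp)$. Define $V=V_0$ if $E\ge e_0$ and $V=r_1^2$ otherwise, where $r_1=r_0+S\sqrt{\pi/2}$. For $0\le t\le S$,
$$\mathbb E(r_1Z-t)_+\ge\frac{r_1}{\sqrt{2\pi}}-\frac S2=\frac{r_0}{\sqrt{2\pi}}\ge\mathbb E[(\sqrt{V_0}Z-t)_+\mid E<e_0].$$
Together with symmetry, this gives
$$\mathbb E(\sqrt VZ-t)_+\ge\psi(t)\qquad(|t|\le S).\tag{A.2}$$
Moreover,
$$\mathbb EV=\frac12\int_{e_0}^\infty\frac{e^{-x}}xdx+pr_1^2\le\frac{\ln(2S^2)+e^{-1}}2+\Bigl(\sqrt{\frac83}+\frac{\sqrt\pi}2\Bigr)^2<\ln S+7=:K.$$

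Let $\boldsymbol b$ attain $v_{\rm mean}$, and put $\boldsymbol C=\kappa_2\hat{\boldsymbol\Sigma}-\boldsymbol b\boldsymbol b^\top\succeq(\kappa_2-\kappa_1)\hat{\boldsymbol\Sigma}$. The vector $\boldsymbol\xi=\hat{\boldsymbol\mu}+\boldsymbol b+\sqrt V\boldsymbol C^{1/2}\boldsymbol Z$ is admissible for the parameters $(\kappa_1,K\kappa_2)$.

For every $\boldsymbol x\in\mathcal X_k$, the standardized breakpoints $(y_l-m(\boldsymbol x)-\boldsymbol b^\top\boldsymbol x)/\sqrt{\boldsymbol x^\top\boldsymbol C\boldsymbol x}$ lie in $[-S,S]$. Every $Y$ feasible in $g(\boldsymbol x,\boldsymbol b)$ has variance at most $\boldsymbol x^\top\boldsymbol C\boldsymbol x$. Applying Eqs. (A.1) and (A.2) to each term of Eq. (1) gives
$$\omega(\boldsymbol x)+\mathbb E\,\ell(\boldsymbol\xi^\top\boldsymbol x)\ge g(\boldsymbol x,\boldsymbol b)\ge v_{\rm mean}.$$
Averaging over any lottery proves the theorem.

## Appendix B. Proof of Theorem 4

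We first show that every centered $Y$ is dominated in convex order by some $\sqrt VZ$ with $\mathbb EV\le K^\star\mathbb EY^2$. A centered distribution is a mixture of centered distributions on at most two points. The claim is preserved by mixing, scaling, and sign changes. It therefore suffices to treat $Y=(1_A-p)/\sqrt{p(1-p)}$ with $p=\Pr(A)\le1/2$.

For this, we construct $V$ and an event $A$ of probability $p$ with $\mathbb E[\sqrt VZ1_A]=\sqrt{p(1-p)}$. Then $\mathbb E[\sqrt VZ\mid1_A]=Y$, and Jensen's inequality applies.

If $p\le p^\star$, let $V=v$ with probability $p/p^\star$ and $V=0$ otherwise. Let $A$ be the event that $V=v$ and $Z$ lies in its upper $p^\star$-tail. Then $\mathbb E[\sqrt VZ1_A]=\sqrt v\,p\,\mathcal I(p^\star)/p^\star$. The required choice of $v$ gives
$$\mathbb EV=(1-p)K^\star.\tag{B.1}$$

If $p^\star<p\le1/2$, let $A$ be the upper $p$-tail of $Z$ and take the constant $V=p(1-p)/\mathcal I(p)^2$. Since $p^\star>1/4$, we have $V\le1/(4\mathcal I(p^\star)^2)<K^\star$. This proves the claim.

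The measure $\rho$ is continuous and monotone in convex order (Bäuerle and Müller, 2006). Let $\bar\rho$ be the supremum of $\rho(Y)$ over centered $Y$ with variance at most one. Then
$$v_{\rm det}\le\min_{\boldsymbol x\in\mathcal X_k}\{\omega(\boldsymbol x)-m(\boldsymbol x)+\sqrt{\kappa_2}\,\sigma(\boldsymbol x)\bar\rho\}.$$
Given such a $Y$, take $V$ from the claim and put $\boldsymbol\xi=\hat{\boldsymbol\mu}+\sqrt{\kappa_2V}\hat{\boldsymbol\Sigma}^{1/2}\boldsymbol Z$. The loss of a lottery is distributed as $-m(\boldsymbol X)+\sigma(\boldsymbol X)\sqrt{\kappa_2V}Z$. In convex order, this dominates $-\mathbb Em(\boldsymbol X)+\sqrt{\kappa_2}\,\mathbb E[\sigma(\boldsymbol X)]\,Y$. Therefore
$$v_{\rm ran}(K^\star)\ge\min_{\boldsymbol x\in\mathcal X_k}\{\omega(\boldsymbol x)-m(\boldsymbol x)+\sqrt{\kappa_2}\,\sigma(\boldsymbol x)\rho(Y)\}.$$
Letting $\rho(Y)\to\bar\rho$ completes the proof.

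## Appendix C. Proof of Theorem 5

Let $(m_i,\boldsymbol\theta_i)$, $i\in[n]$, be independent copies of a square-integrable pair $(m,\boldsymbol\theta)$. Define
$$D(\boldsymbol z)=\frac1n\sum_i\ell(m_i+\boldsymbol\theta_i^\top\boldsymbol z)-\mathbb E\,\ell(m+\boldsymbol\theta^\top\boldsymbol z).$$
Let $\epsilon_i$ be independent random signs and $\lambda>0$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\begin{aligned}\mathbb E\sup_{\boldsymbol z}\{D(\boldsymbol z)-\lambda\|\boldsymbol z\|^2\}&\le2\,\mathbb E\sup_{\boldsymbol z}\Bigl\{\frac1n\sum_i\epsilon_i\ell(m_i+\boldsymbol\theta_i^\top\boldsymbol z)-\frac\lambda2\|\boldsymbol z\|^2\Bigr\}\\&\le2\,\mathbb E\sup_{\boldsymbol z}\Bigl\{\frac\Lambda n\sum_i\epsilon_i\boldsymbol\theta_i^\top\boldsymbol z-\frac\lambda2\|\boldsymbol z\|^2\Bigr\}=\frac{\Lambda^2\mathbb E\|\boldsymbol\theta\|^2}{\lambda n}.\end{aligned}$$
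The contraction step is unaffected by the quadratic term. Averaging over one sign produces a supremum over pairs $(\boldsymbol z,\boldsymbol z')$. We bound the difference of the two losses by $\Lambda|\boldsymbol\theta_i^\top(\boldsymbol z-\boldsymbol z')|$ and drop the absolute value by symmetry.

Optimizing $\lambda$ shows that, with the supremum over distributions of $\boldsymbol\zeta$ satisfying $\mathbb E\|\boldsymbol\zeta\|^2\le M$,
$$\mathbb E\sup\mathbb E_{\boldsymbol\zeta}D(\boldsymbol\zeta)\le2\Lambda\sqrt{M\,\mathbb E\|\boldsymbol\theta\|^2/n}.\tag{C.1}$$

For part (i), sample $n$ portfolios from a nearly optimal lottery. Apply Eq. (C.1) with $\boldsymbol\theta=\hat{\boldsymbol\Sigma}^{1/2}\boldsymbol x$, $\boldsymbol\zeta=\hat{\boldsymbol\Sigma}^{-1/2}(\boldsymbol\xi-\hat{\boldsymbol\mu})$, and $M=\kappa_2N$. The sample average of $\omega$ is unbiased. Compactness of $\mathcal X_k^n$ removes the remaining slack.

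For part (ii), the entries of $\hat{\boldsymbol\Sigma}-\boldsymbol I$ are uniformly $O_P(\sqrt{(\ln N)/d})$. Hence $\sigma(\boldsymbol x)^2\ge1/k-o_P(1)$ on $\mathcal X_k$. Since $\omega\ge1/(2\gamma k)$, we obtain $v_{\rm nor}\ge\underline v(1)-o_P(1)$ and $v_{\rm det}\ge\overline v-o_P(1)$.

For $F\in\mathcal D$, put $(\boldsymbol\zeta,\boldsymbol\zeta')=[\boldsymbol G,\boldsymbol I/\sqrt d]^\top\hat{\boldsymbol\Sigma}^{-1}(\boldsymbol\xi-\hat{\boldsymbol\mu})$. Its second-moment matrix is at most $\kappa_2\boldsymbol I$, and $\boldsymbol\xi-\hat{\boldsymbol\mu}=\boldsymbol G\boldsymbol\zeta+\boldsymbol\zeta'/\sqrt d$.

The $n=\lfloor N/k\rfloor$ vectors $\boldsymbol\theta_i=\boldsymbol G^\top\boldsymbol x_i$ are independent and distributed as $\mathcal N(\boldsymbol 0,\boldsymbol I/(kd))$. For an independent copy $\boldsymbol\theta$, the product $\boldsymbol\theta^\top\boldsymbol\zeta$ is distributed as $\sqrt{V/k}\,Z$, where $V=\|\boldsymbol\zeta\|^2/d\in\mathcal V(\kappa_2)$. By Eq. (C.1),
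$$\mathbb E\,h(\pi)\le\underline v(1)+2\Lambda\sqrt{\kappa_2d/(kn)}+\Lambda\sqrt{\kappa_2/d}=\underline v(1)+o(1).$$
Together with $h(\pi)\ge v_{\rm ran}\ge v_{\rm nor}\ge\ell(m)$ and the lower bound above, this proves convergence in probability.

## Appendix D. Proof of Theorem 6

### Step 1: An encoding with known second moments

We use the PCP theorem (Arora et al., 1998) in the following form. For an absolute constant $\delta_0>0$, a CNF formula can be converted in polynomial time into one with three distinct variables per clause such that satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates at least a fraction $\delta_0$ of the new clauses.

We work over $\mathbb F_2$. Represent each variable $v$ as a sum of three *shares* $s_{v,1}+s_{v,2}+s_{v,3}$. A clause on $v_1,v_2,v_3$ is satisfied exactly when $\prod_{j=1}^3(v_j+e_j)=0$, for suitable constants $e_j$.

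For each clause, take the complete graph on the 28 vertices $[3]^3\cup\{*\}$ and place a new bit on every edge. At each vertex $p\in[3]^3$, impose the *check*
$$\text{sum of the 27 edge bits at }p=\prod_{j=1}^3(s_{v_j,p_j}+e_j).$$
At $*$, require the sum to be zero, and let this check formally read $s_{v_1,1},s_{v_2,1},s_{v_3,1}$ as well. Every check then reads 30 bits and accepts $R=2^{29}$ assignments of them, which we call its *labels*. Let $\mathcal C$ be the set of all checks.

The right sides of the 28 checks sum to $\prod_j(v_j+e_j)$. Given the shares, these checks can therefore be satisfied exactly when the clause is satisfied. In that case, their solutions form a coset of the cycle space of the graph. If the formula is unsatisfiable, every assignment of bits violates at least a fraction $\delta=\delta_0/28$ of the checks.

For $c\in\mathcal C$, let $\mathcal B_c$ consist of the subsets of its 30 bits that contain at most 13 edge bits. Then $|\mathcal B_c|=8\cdot2^{26}=R$. Let $\chi_B\in\{\pm1\}$ be the parity character of a set $B$ of bits.

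The characters $\chi_B$, $B\in\mathcal B_c$, form an orthonormal basis of the functions on the labels of $c$. Indeed, $B\triangle B'$ omits some edge bit, and the other 29 bits of a uniform label are independent and uniform.

Define a matrix $\boldsymbol T$ with rows indexed by pairs $(c,a)$ of a check and a label, and columns indexed by $B\in\bigcup_c\mathcal B_c$:
$$T_{(c,a),B}=\begin{cases}\chi_B(a)/R&(B\in\mathcal B_c),\\0&(\text{otherwise}).\end{cases}$$
The diagonal block of $\boldsymbol T\boldsymbol T^\top$ for each check is $\boldsymbol I/R$. If $\boldsymbol w=\boldsymbol T\boldsymbol f$, then
$$\sum_aw_{c,a}\chi_B(a)=f_B\qquad(\forall c\in\mathcal C,\ B\in\mathcal B_c).\tag{D.1}$$

Suppose that the formula is satisfiable. Fix a satisfying assignment and split each value uniformly and independently into shares. Then choose uniformly random solutions for the edge bits, independently for each clause. Let $\lambda_c$ be the resulting label of $c$, and let $f_B$ be the resulting value of $\chi_B$. We claim that
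$$(\boldsymbol T\boldsymbol f)_{c,a}=1_{\{a=\lambda_c\}},\qquad\mathbb E\boldsymbol f\boldsymbol f^\top=\boldsymbol I.\tag{D.2}$$
The first identity is Fourier inversion. For the second, take $B\ne B'$ and consider $f_Bf_{B'}=\chi_{B\triangle B'}$.

Suppose that $B\triangle B'$ contains edge bits. In the graph of some clause, they form a nonempty set of at most 26 edges. This set is not a cut, because nonempty cuts of that graph have at least 27 edges. It is thus not orthogonal to the cycle space, and its parity is uniform given the shares and the edge bits of the other clauses.

Otherwise, $B\triangle B'$ is a nonempty set of shares containing at most two shares of each variable. These shares are independent and uniform. In both cases $\mathbb Ef_Bf_{B'}=0$, which proves Eq. (D.2).

### Step 2: Flatness of tensor powers

The rows of $\boldsymbol T^{\otimes q}$ are indexed by $c=(c_1,\dots,c_q)\in\mathcal C^q$ and label tuples $a=(a_1,\dots,a_q)$. Write $\boldsymbol u_c=(u_{c,a})_a$, and let $\mathbb E_c$ denote the average over $c$.

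**Claim.** *If the formula is unsatisfiable, every $\boldsymbol u$ in the range of $\boldsymbol T^{\otimes q}$ satisfies*
$$\mathbb E_c\|\boldsymbol u_c\|_\infty^2\le\frac{16R^2}{\delta q}\,\mathbb E_c\|\boldsymbol u_c\|_2^2.\tag{D.3}$$

Fix $\theta>0$, and call an entry *large* if its absolute value is at least $\theta/(4R)$. Call position $i\in[q]$ *split at $c$* if $\boldsymbol u_c$ has two large entries whose labels differ only in position $i$.

Fix $i$ and all components of $c$ except $c_i$, and let $c_i$ be uniform. We show that
$$\Pr(i\text{ is split at }c)\ge\delta\,\Pr(\|\boldsymbol u_c\|_\infty\ge\theta).\tag{D.4}$$
This is immediate unless some $c$ has an entry $|u_{c,a}|\ge\theta$ while $i$ is not split at $c$. In that case, also freeze all components of this $a$ except $a_i$. The resulting slice $\boldsymbol w$ of $\boldsymbol u$ has the form $\boldsymbol T\boldsymbol f$. Eq. (D.1) with $B=\emptyset$ gives $|f_\emptyset|\ge3\theta/4$.

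Consider any choice $c'$ of the $i$th check for which $i$ is not split. Then $\boldsymbol w_{c'}$ has at most one large entry. Let $a'$ label an entry of maximum absolute value. For every bit $b$ read by $c'$, Eq. (D.1) gives
$$|f_{\{b\}}-\chi_{\{b\}}(a')f_\emptyset|\le2\sum_{a''\ne a'}|w_{c',a''}|<\theta/2<|f_\emptyset|.$$
Hence $\chi_{\{b\}}(a')$ is the sign of $f_{\{b\}}/f_\emptyset$. These signs do not depend on $c'$, so they define one assignment of bits satisfying every such check. At least a fraction $\delta$ of the checks must therefore be split, which proves Eq. (D.4).

The number of positions split at $c$ is at most the number of large entries of $\boldsymbol u_c$. To see this, choose one pair of labels for each split position, as in Bondy (1972). These pairs form a forest, since a cycle would have to change some position exactly once.

Averaging Eq. (D.4) over the frozen checks and summing over $i$ now gives
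$$q\delta\,\Pr_c(\|\boldsymbol u_c\|_\infty\ge\theta)\le\mathbb E_c\bigl|\{a\mid4R|u_{c,a}|\ge\theta\}\bigr|.$$
Integration against $2\theta\,d\theta$ proves the claim.

### Step 3: Discretization of the marginal distribution

Fix a small $\eta>0$. We construct $2^r$ distributions $\nu_a$ with average $\nu$ and rational means $\boldsymbol y_a$ such that
$$\boldsymbol\Delta:=\boldsymbol I-2^{-r}\sum_a\boldsymbol y_a\boldsymbol y_a^\top\succ\boldsymbol O,\qquad\operatorname{tr}\boldsymbol\Delta\le\eta^2.\tag{D.5}$$

Realize $\nu$ by a function on $[0,1]$, and condition on the $2^r$ dyadic intervals. The conditional means converge in $L^2$. For large $r$, they satisfy the trace bound strictly, and the matrix $\boldsymbol Y_0$ with these means as rows has rank $J$.

The map $\boldsymbol M\mapsto\boldsymbol M\boldsymbol Y_0$ sends the matrices with unit row and column sums onto the matrices with zero column sums. A preimage of $\boldsymbol Y$ is $2^{-r}\boldsymbol 1\boldsymbol 1^\top+\boldsymbol Y\boldsymbol Y_0^+$. The map is thus open, and some positive doubly stochastic $\boldsymbol M$ close to $\boldsymbol I$ makes $\boldsymbol M\boldsymbol Y_0$ rational.

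Mix the conditional distributions according to the rows of $\boldsymbol M$ to obtain the $\nu_a$. The matrix $\boldsymbol\Delta$ is their average covariance. It is positive definite because each $\nu_a$ dominates a positive multiple of $\nu$. This proves Eq. (D.5).

Repeat this list to any length $A$ divisible by $2^r$, and let $\tau$ be a uniform permutation of $[A]$. We use the permutation central limit theorem (Hájek, 1961) in the following form. Along any sequence of unit vectors $\boldsymbol u\perp\boldsymbol 1$ with $\|\boldsymbol u\|_\infty\to0$, the sum $\sum_au_a\boldsymbol y_{\tau(a)}$ converges in distribution to $(\boldsymbol I-\boldsymbol\Delta)^{1/2}\boldsymbol Z$.

Second moments are bounded, so convergence also holds in $W_1$, and the distance is bounded over all unit vectors. By homogeneity, there is a constant $C$, independent of $A$, such that every $\boldsymbol u\perp\boldsymbol 1$ satisfies
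$$W_1\Bigl(\sum_au_a\boldsymbol y_{\tau(a)},\ \|\boldsymbol u\|_2(\boldsymbol I-\boldsymbol\Delta)^{1/2}\boldsymbol Z\Bigr)\le\eta\|\boldsymbol u\|_2+C\|\boldsymbol u\|_\infty.\tag{D.6}$$

### Step 4: Construction of the covariance matrix

Choose $q\ge r$ with $4RC/\sqrt{\delta q}\le\eta$. Identify the label tuples of each $c\in\mathcal C^q$ with $[A]$, where $A=R^q$. The indices $i\in[n]$ are the pairs $(c,\tau)$, so $n=|\mathcal C|^qA!$. This is polynomial in the size of the formula because $q$ and $A$ are constants. Define
$$(\boldsymbol U\boldsymbol u)_{c,\tau}=\sum_au_{c,a}\boldsymbol y_{\tau(a)},\qquad\boldsymbol\Gamma=(\boldsymbol U\boldsymbol T^{\otimes q})(\boldsymbol U\boldsymbol T^{\otimes q})^\top+\boldsymbol I_n\otimes\boldsymbol\Delta.$$
This matrix is rational and positive definite.

*Property (c).* The diagonal blocks of the first term are $A^{-1}\sum_a\boldsymbol y_a\boldsymbol y_a^\top=\boldsymbol I-\boldsymbol\Delta$. Also, $\sum_\tau(\boldsymbol U\boldsymbol u)_{c,\tau}=\boldsymbol 0$ for every $\boldsymbol u$. Hence $n^{-2}\sum_{i,i'}\boldsymbol\Gamma_{ii'}=\boldsymbol\Delta/n\preceq\eta^2\boldsymbol I$.

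*Property (a).* Draw $q$ independent encodings from Step 1, one for each position, and let $\lambda_c\in[A]$ be the resulting label tuple. By Eq. (D.2), the indicator vector of these labels has second-moment matrix $\boldsymbol T^{\otimes q}(\boldsymbol T^{\otimes q})^\top$.

Given the labels, draw $\boldsymbol\zeta_{c,\tau}\sim\nu_{\tau(\lambda_c)}$ independently. Each $\lambda_c$ is uniform by Eq. (D.2), so every block has distribution $\nu$. The off-diagonal blocks of $\mathbb E\boldsymbol\zeta\boldsymbol\zeta^\top$ are the second moments of the conditional means $\boldsymbol y_{\tau(\lambda_c)}$, which equal the corresponding blocks of $\boldsymbol\Gamma$.

*Property (b).* Let $\mathbb E\boldsymbol\zeta\boldsymbol\zeta^\top\preceq\boldsymbol\Gamma$. Write $\boldsymbol\zeta=\boldsymbol U\boldsymbol u+\boldsymbol\zeta''$, where $\boldsymbol U\boldsymbol u$ is the orthogonal projection onto the range of $\boldsymbol U\boldsymbol T^{\otimes q}$. Choose $\boldsymbol u$ in the range of $\boldsymbol T^{\otimes q}$ as a linear function of $\boldsymbol\zeta$. Only the second term of $\boldsymbol\Gamma$ acts on the orthogonal complement, so
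$$\mathbb E\|\boldsymbol\zeta''\|^2\le n\operatorname{tr}\boldsymbol\Delta\le n\eta^2.$$

By Eq. (D.1), the sum $\sum_au_{c,a}$ does not depend on $c$. The all-ones vector lies in the range of $\boldsymbol T^{\otimes q}$ and in the kernel of $\boldsymbol U$. We may therefore assume that $\boldsymbol u_c\perp\boldsymbol 1$ for every $c$. Averaging over permutations then gives
$$\frac1n\|\boldsymbol U\boldsymbol u\|^2=\frac A{A-1}(J-\operatorname{tr}\boldsymbol\Delta)\,\mathbb E_c\|\boldsymbol u_c\|_2^2.$$
Since $\mathbb E\|\boldsymbol U\boldsymbol u\|^2\le\operatorname{tr}\boldsymbol\Gamma=nJ$, the variable $V=(1-\eta^2)\|\boldsymbol u_c\|_2^2$ belongs to $\mathcal V(1)$ when $c$ is drawn uniformly and independently of $\boldsymbol\zeta$.

Condition on $\boldsymbol u$ and $c$, and apply Eq. (D.6). Then average, using Eq. (D.3) and the bound $\|(\boldsymbol I-\boldsymbol\Delta)^{1/2}-\sqrt{1-\eta^2}\,\boldsymbol I\|\le\eta^2$. Including the contribution of $\boldsymbol\zeta''$, the distance in (b) is at most
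$$\eta+\frac{2\eta+\eta^2\sqrt J}{\sqrt{1-\eta^2}}.$$
This is at most $\varepsilon$ for small $\eta$.

## Appendix E. Proof of Theorem 8

### Construction of the market

Let $\eta\in(0,1)$ be rational. Below, $o(1)$ refers to $\eta\to0$, uniformly over formulas.

For each $j$, choose $Y_j$ with mean zero and variance one such that $\sqrt{\kappa_2}Y_j$ attains the $j$th supremum in Eq. (3) within $\eta$. Requiring full variance loses nothing, by convexity of $\ell$. Apply Theorem 6 with accuracy $\eta$ to the product distribution of $(Y_1,\dots,Y_J)$.

Put $H=2k/\eta^2$. The market has $nJ$ *main* assets and $k-1$ *hedging* assets, with returns
$$\xi_{ij}=k(m_j+\sigma_j\zeta_{ij})-H\sum_{l=1}^{k-1}\zeta'_l,\qquad\xi'_l=H\zeta'_l.\tag{E.1}$$
Let $(\hat{\boldsymbol\mu},\hat{\boldsymbol\Sigma})$ be their moments when $(\boldsymbol\zeta,\boldsymbol\zeta')$ is centered with covariance $\operatorname{Diag}(\boldsymbol\Gamma,\boldsymbol I)$. The map (E.1) is invertible, so $\hat{\boldsymbol\Sigma}\succ\boldsymbol O$. For $k=1$, there are no hedging assets and the last sentence of the theorem holds.

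Let $\boldsymbol x^{ij}$ place weight $1/k$ on asset $(i,j)$ and on each hedging asset. Its return is $m_j+\sigma_j\zeta_{ij}$. Its regularization term is $1/(2\gamma k)$, the minimum on $\mathcal X_k$.

For any $\boldsymbol x\in\mathcal X_k$, let $\bar x$ be the total weight of the main assets, and let $x'_l$ be the hedging weights. Call $\boldsymbol x$ *balanced* if $|x'_l-\bar x|\le\eta/(2k)$ for every $l$.

- A balanced portfolio has $|k\bar x-1|\le\eta/2$ and $x'_l\ge(1-\eta)/k>0$. It therefore holds exactly one main asset $(i,j)$. Its mean is $k\bar xm_j$, and its standard deviation is at least $k\bar x\sigma_j$.
- An unbalanced portfolio has exposure exceeding $1/\eta$ in absolute value to some $\zeta'_l$. Its mean is at most $k\max_j|m_j|$ in absolute value.

### The market realizes the profile

Taking $\boldsymbol b=\boldsymbol 0$ and using these two cases gives $v_{\rm mean}\ge\overline v-o(1)$.

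For the reverse bound, let $j$ attain the minimum in Eq. (3), and take any $\boldsymbol b\in\mathcal E$. By Theorem 6(c), the average of the $\boldsymbol x^{ij}$ over $i$ has standard deviation at most $\sigma_j\eta$. Mix over $i$ any distributions feasible in $g(\boldsymbol x^{ij},\boldsymbol b)$. The mixture has second moment at most $\kappa_2\sigma_j^2$ and mean at most $\sqrt{\kappa_1}\sigma_j\eta$ in absolute value. Centering it shows that $n^{-1}\sum_ig(\boldsymbol x^{ij},\boldsymbol b)\le\overline v+o(1)$. Hence $v_{\rm mean}\le\overline v+o(1)$.

The portfolios $\boldsymbol x^{1j}$ show that $v_{\rm nor}(K)\le\underline v(K)$. Conversely, given a lottery, let $\boldsymbol p$ be the distribution of $j$ conditional on the portfolio being balanced. Take any $\boldsymbol p$ if this event has probability zero. Choose $V$ within $\eta$ of the supremum in Eq. (4) for $\boldsymbol p$, and replace it with $(1-\eta)V+\eta K\kappa_2$.

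The balanced portfolios then cost at least $\underline v(K)-o(1)$ on average. Each unbalanced portfolio has conditional standard deviation at least $\sqrt{K\kappa_2/\eta}$, so it costs more than $\underline v(K)$ for small $\eta$. Thus $v_{\rm nor}(K)\ge\underline v(K)-o(1)$.

### Proof of part (i)

Suppose that the formula is satisfiable. Let $\boldsymbol\zeta$ be $\sqrt{\kappa_2}$ times the vector in Theorem 6(a), and let $\boldsymbol\zeta'=\sqrt{\kappa_2}\boldsymbol Z$. The resulting distribution belongs to $\mathcal D$.

For a balanced portfolio, remove $\boldsymbol\zeta'$ by Jensen's inequality. Its cost is at least $\overline v-o(1)$ because $\zeta_{ij}$ is distributed as $\sqrt{\kappa_2}Y_j$. For an unbalanced portfolio, remove $\boldsymbol\zeta$ instead. Its cost exceeds $\overline v$ for small $\eta$. This single distribution works for all portfolios, so $v_{\rm ran}\ge\overline v-o(1)$.

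Suppose that the formula is unsatisfiable. Let $\boldsymbol p$ attain the minimum in Eq. (4), and select $\boldsymbol x^{ij}$ with probability $p_j/n$. Every distribution admissible for $(\kappa_1,K\kappa_2)$ has $\mathbb E\boldsymbol\zeta\boldsymbol\zeta^\top\preceq K\kappa_2\boldsymbol\Gamma$. Apply Theorem 6(b) to $\boldsymbol\zeta/\sqrt{K\kappa_2}$ and the Lipschitz function
$$\boldsymbol z\mapsto\sum_jp_j\,\ell\bigl(m_j+\sigma_j\sqrt{K\kappa_2}\,z_j\bigr).$$
This gives $v_{\rm ran}(K)\le\underline v(K)+o(1)$. Choosing $\eta$ small proves part (i).

### Proof of part (ii)

We use the following theorem (Beigel et al., 1995; Ogihara, 1995). Suppose that, for some fixed $Q$, a polynomial-time algorithm maps any $Q$ formulas to a vector in $\{0,1\}^Q$ different from their vector of satisfiability values. Then P = NP.

Given $Q$ formulas, form their matrices from Theorem 6, and let $\boldsymbol\Gamma$ be the block-diagonal matrix composed of them. Build the market (E.1). The preceding arguments, with the upper bounds applied within one block, show that it is an $\varepsilon$-realization. They also give $v_{\rm ran}(K)\le\underline v(K)+\varepsilon$ whenever some formula is unsatisfiable.

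Run the supposed algorithm for its polynomial time bound. Choose $s\in[Q]$ such that its lottery puts probability at most $1/Q$ on balanced portfolios whose main asset lies in block $s$. If it returns no lottery, choose $s$ arbitrarily.

Suppose that formula $s$ is the only unsatisfiable one. The algorithm must then have returned a lottery with $h(\pi)\le\overline v-\varepsilon$. Use the distributions from the satisfiable case independently on the other blocks, set $\boldsymbol\zeta=\boldsymbol 0$ on block $s$, and keep $\boldsymbol\zeta'$ normal. This distribution belongs to $\mathcal D$.

Balanced portfolios in block $s$ cost at least $\min_j\ell(m_j)-o(1)$, and all other portfolios cost at least $\overline v-o(1)$. Hence
$$h(\pi)\ge\overline v-o(1)-\frac{\overline v-\min_j\ell(m_j)}Q>\overline v-\varepsilon$$
for small $\eta$ and large $Q$, a contradiction. The procedure thus always excludes one satisfiability vector, which implies P = NP.

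## Appendix F. Proof of Corollary 9

*Part (i).* Let $m$ be a breakpoint of $\ell$. There are constants $a$ and $b>0$ such that $\ell(m+y)=\ell(m)+ay+b|y|+O(y^2)$ on all of $\mathbb R$. For the profile $\{(m,\sigma)\}$, it follows that
$$\overline v-\underline v(1)=b\sigma\sqrt{\kappa_2}\bigl(1-\sqrt{2/\pi}\bigr)+O(\sigma^2).$$
This is positive for small rational $\sigma$. Take $0<2\varepsilon\le\beta(\overline v-\underline v(1))$. On the instances of Theorem 8(ii), the stated guarantee would give
$$h(\pi)\le(1-\beta)(\overline v+\varepsilon)+\beta(\underline v(1)+\varepsilon)\le\overline v-\varepsilon,$$
which is impossible unless P = NP.

*Part (ii).* Take $k=1$, $(\kappa_1,\kappa_2)=(0,1)$, and $\ell(y)=(-y)_+$, and omit the constant term $\omega$. Consider the pairs $(m,\sigma)=(t/\psi(t),1/\psi(t))$ for $0\le t\le S$. They satisfy the hypothesis of Theorem 3, and each has worst-case loss one by Eq. (A.1).

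Draw $t$ with density proportional to $\psi(t)$. Since $\psi(t)\ge1/(4\sqrt{1+t^2})$, the expected loss for any $V\in\mathcal V(K)$ is
$$\frac{\int_0^S\mathbb E(\sqrt VZ-t)_+\,dt}{\int_0^S\psi(t)\,dt}\le\frac{K/4}{(\operatorname{arsinh}S)/4}<\frac K{\ln(2S)}<1.$$
Rational values of $\psi$ give rational pairs, because $t=(1-4\psi^2)/(4\psi)$. By uniform Lipschitz continuity, a sufficiently fine finite selection is a profile with $\underline v(K)<1=\overline v$. Theorem 8 with small $\varepsilon$ proves both assertions.

*Part (iii).* For a loss $X$,
$$\mathrm{CVaR}(X)=\alpha^{-1}\max\{\mathbb E[X\phi]\mid0\le\phi\le1,\ \mathbb E\phi=\alpha\}.$$
For centered $X$ with variance at most one, the Cauchy–Schwarz inequality bounds this by $\sqrt{(1-\alpha)/\alpha}$. Equality holds for a two-point distribution.

For $X=\sqrt VZ$, put $p(V)=\mathbb E[\phi\mid V]$. Then $\mathbb E[Z\phi\mid V]\le\mathcal I(p(V))\le\sqrt{p(V)/K^\star}$. The Cauchy–Schwarz inequality gives
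$$\mathrm{CVaR}(\sqrt VZ)\le\sqrt{\mathbb EV/(K^\star\alpha)}.\tag{F.1}$$
For $\alpha\le p^\star$, the construction leading to Eq. (B.1), with $p=\alpha$, attains equality. Rescale it to $\mathbb EV=1$ and use $\boldsymbol\xi=\sqrt V\hat{\boldsymbol\Sigma}^{1/2}\boldsymbol Z$. Every asset then has the same distribution, so $v_{\rm ran}\ge1/\sqrt{K^\star\alpha}$.

Now apply Theorem 6 to the negative of the extremal two-point loss, and put $\hat{\boldsymbol\Sigma}=\boldsymbol\Gamma$. In case (a), every lottery has the extremal loss distribution, so $v_{\rm ran}=v_{\rm det}$. In case (b), use the uniform lottery. Since CVaR is $1/\alpha$-Lipschitz in $W_1$, Eq. (F.1) gives $v_{\rm ran}(K)\le\sqrt{K/(K^\star\alpha)}+\varepsilon$ for any fixed $K$ and $\varepsilon$.

Taking $K=1$ proves the hardness claim. The same estimate shows that any constant $K$ valid in Theorem 4 satisfies $K\ge(1-\alpha)K^\star$. Letting $\alpha\to0$ completes the proof.
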